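\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{Equivalent representations of INAR models under arbitrary random underreporting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bracher (Statis.\ Med.\ 2019, DOI 10.1002/sim.8032) showed that in Poisson integer-valued autoregressive (INAR) models a constant reporting probability can be traded against the decay of a geometric lag structure. Here all equivalent representations are determined when the lag structure is arbitrary and the reporting probabilities form an arbitrary stochastic process, independent of the latent counts. They form a one-parameter family, so serial dependence in reporting cannot imitate serial dependence in the latent process. This gives sharp bounds for the latent mean, and full identifiability if the latent process has finite, unknown order. The classification extends to all multivariate Poisson latent processes. In this larger class the minimax rate for estimating the identified dependence parameters from $T$ observations is $T^{-\Theta(1/\log\log T)}$.
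\end{abstract}

\section{Introduction}

Fern\'andez-Fontelo et al \cite{FF2016} model underreported disease counts by a hidden Poisson INAR(1) process. At each time, independently, cases are reported with probability $q$ (this happens with probability $\omega$) or completely. In later work the two reporting states follow a Markov chain \cite{FF2019}. Bracher \cite{Bracher2019} treated the case $\omega=1$ and constructed a continuum of equivalent models with geometric lags and different reporting probabilities.\footnote{We have not been able to consult the reply to that comment, DOI 10.1002/sim.8033.} This leaves open whether there are further representations, and what can be identified once reporting is random and serially dependent. We answer both questions without any model for the reporting probabilities.

The latent process is the Poisson INAR($\infty$) process in the sense of \cite{Alzaid1990,Bracher2019},
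\begin{equation}
X_t=\sum_{i=1}^\infty \alpha_i\circ X_{t-i}+W_t,\qquad W_t\stackrel{\text{iid}}{\sim}\text{Poisson}(\lambda),\qquad t\in\mathbb Z. \label{eq:inar}
\end{equation}
Here $\lambda>0$, $\alpha_i\ge0$, and $\alpha(z)=\sum_i\alpha_iz^i$ satisfies $\alpha(1)<1$. Individuals enter as immigrants $W_t$. Independently of everything else, an individual counted at $t$ is next counted at $t+i$ with probability $\alpha_i$, and never again with probability $1-\alpha(1)$. The process is stationary with mean $\mu=\lambda/\{1-\alpha(1)\}$. The probability $u_h$ that an individual counted at $t$ is also counted at $t+h$ is given by
\begin{equation}
\sum_{h\ge1}u_hz^h=\frac{\alpha(z)}{1-\alpha(z)}. \label{eq:u}
\end{equation}
We observe
\begin{equation}
\tilde X_t=Q_t\circ X_t, \label{eq:rep}
\end{equation}
where $\{Q_t\}$ is \emph{any} $[0,1]$-valued process independent of $\{X_t\}$. Given both processes, the $\tilde X_t$ are independent $\text{Bin}(X_t,Q_t)$ variables. The process $\{Q_t\}$ need not be stationary, Markovian or finitely valued. Two models are \emph{equivalent} if their observed processes have the same law.

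Related work on count time series mostly specifies the reporting mechanism. The equivalence from \cite{Bracher2019} underlies the INARMA(1,1) model of \cite{BracherINARMA}. For constant reporting probabilities, Bracher and Held \cite{BracherHeld} obtain a second-order analogue in endemic-epidemic models, while Slater and Bebeziqi \cite{Slater2025} identify a thinned Poisson autoregression from its moments. Unknown mixing laws are classical when the counts are known to be conditionally independent Poisson variables \cite{Teicher1961,Ali2026}. In \eqref{eq:rep} the conditional dependence is unknown as well. Every mixed factorial moment of the observed counts is then a product of two unknown factors, one from the latent process and one from reporting, and the main task is to separate them.

\section{Separating random underreporting from the lag structure}
\label{sec:main}

We only require that every lag can be observed:
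\begin{equation}
\text{for each } h\ge1 \text{ there is a } t \text{ with } \Pr(Q_tQ_{t+h}>0)>0. \label{eq:visible}
\end{equation}
For $c>0$ define the formal power series $\alpha^{[c]}$ and the rate $\lambda^{[c]}$ by
\begin{equation}
\alpha^{[c]}(z)=\frac{c\,\alpha(z)}{1-(1-c)\alpha(z)},\qquad \lambda^{[c]}=\frac{c\,\lambda}{1-(1-c)\alpha(1)}. \label{eq:transform}
\end{equation}
Let $\bar q$ be the smallest number such that $Q_t\le\bar q$ almost surely for all $t$. Let $c^*$ be the supremum of all $c$ for which $\alpha^{[c]}$ has no negative coefficient. Primes always refer to a second model. For a model \eqref{eq:inar}, \eqref{eq:rep} satisfying \eqref{eq:visible} the following statements hold; all proofs are given in the Appendix.

\begin{enumerate}
\item[(A)] A second model of type \eqref{eq:inar}, \eqref{eq:rep} is equivalent to it if and only if, for some $c>0$,
$$
\alpha'=\alpha^{[c]},\qquad \lambda'=\lambda^{[c]},\qquad \{Q'_t\}\eqd\{Q_t/c\}.
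$$
In this case $\mu'=c\mu$.

\item[(B)] Let $\alpha\ne0$. Then $1\le c^*\le 1/\max_{h\ge1}u_h$, and the values of $c$ occurring in (A) are exactly those in $[\bar q,c^*]$. The latent means compatible with the law of $\{\tilde X_t\}$ thus form the interval $[\bar q\mu,\ c^*\mu]$.

\item[(C)] If $\alpha_h=0<u_h$ for some $h$, then $c^*=1$. This covers every INAR($p$) process with $p<\infty$ and $\alpha\neq0$. Among such processes, the order $p$, the parameters $\lambda,\alpha_1,\dots,\alpha_p$ and the entire law of $\{Q_t\}$ are identified. If in addition $\bar q=1$, there is no other representation of any order, finite or infinite.
\end{enumerate}

For $Q_t\equiv q$ and $\alpha_i=\beta\gamma^{i-1}$ one finds $\alpha^{[c]}(z)=c\beta z/[1-\{\gamma+(1-c)\beta\}z]$, hence $c^*=(\beta+\gamma)/\beta$. With $c=q/q'$, the ``if'' part of (A) then gives the three statements of \cite{Bracher2019}. The ``only if'' part shows that the family found there is complete, even if non-geometric lags and random reporting are admitted. The map $\alpha\mapsto\alpha^{[c]}$ is the familiar thinning transformation of renewal theory, and $\alpha^{[c^*]}$ is the analogue of the top process of Yannaros \cite{Yannaros1988}. The new part of (A) is necessity.

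This part does not depend on the autoregressive structure. Call a process $\{X_t\}$ on a countable index set, with means $\mu_t>0$, \emph{multivariate Poisson} if for every finite set $J$ of indices
$$
(X_t)_{t\in J}\eqd\Big(\sum_{B\subseteq J:\,t\in B}N_B\Big)_{t\in J}
$$
with independent Poisson variables $N_B$, possibly of mean zero. Examples are \eqref{eq:inar}, its time-varying and multi-type versions, Poisson moving averages, and the latent counts of Poisson $N$-mixture models \cite{Royle2004}. For such a process
\begin{equation}
\log\E\prod_{t\in J}(1+z_t)^{X_t}=\sum_{\emptyset\ne B\subseteq J}\kappa_B\prod_{t\in B}z_t,\qquad \kappa_B=\sum_{B\subseteq D\subseteq J}\E N_D. \label{eq:kappa}
\end{equation}
The $\kappa_B\geq 0$ do not depend on $J$ and cannot increase when $B$ is enlarged. Moreover $\kappa_{\{t\}}=\mu_t$ and $\kappa_{\{s,t\}}=\Cov(X_s,X_t)$. Put $\theta_B=\kappa_B/\prod_{t\in B}\mu_t$, and call a non-empty finite set $B$ \emph{visible} if $\Pr(\prod_{t\in B}Q_t>0)>0$.

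\begin{enumerate}
\item[(D)] Two multivariate Poisson processes, each underreported as in \eqref{eq:rep}, give equivalent models if and only if
$$
\{\mu_tQ_t\}\eqd\{\mu'_tQ'_t\}\qquad\text{and}\qquad \theta_B=\theta'_B\ \text{ for every visible } B.
$$
\end{enumerate}

For a pair $B$ the idea is to interpolate the observed factorial moments to half-integer orders. This produces weighted moments of a product $ZS$, where $Z\sim\text{N}(1,\theta_B/2)$ and $S\ge0$ depends only on the $\mu_tQ_t$. Whatever the law of $S$, it cannot change the sign of $Z$, and the sign reveals $\theta_B$.

The same idea yields an estimator. For stationary $\{X_t\}$ write $\kappa_h=\Cov(X_0,X_h)$ and $\theta_h=\kappa_h/\mu^2$. Fix $h\ge1$. Let $\mathcal C(b,L)$ be the class of models \eqref{eq:rep} in which $\{X_t\}$ is a stationary multivariate Poisson process, $\{Q_t\}$ is stationary with strong mixing coefficients $\phi(k)$, and
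$$
\mu\ge\frac1b,\qquad \theta_h\ge\frac1b,\qquad \sum_{k\ge0}\kappa_k\le b,\qquad \Pr\Big(Q_0Q_h\ge\frac1b\Big)\ge\frac1L,\qquad \sum_{k\ge1}\phi(k)\le L.
$$

\begin{enumerate}
\item[(E)] Fix a sufficiently large $b$, depending on $h$. There are $0<c_1<c_2$ such that, for all large $T$ and all $L\in[b,(\log T)^2]$,
$$
T^{-c_2/\log\log T}\ \le\ \inf_{\hat\theta}\sup_{\mathcal C(b,L)}\E\big|\hat\theta(\tilde X_1,\dots,\tilde X_T)-\theta_h\big|\ \le\ T^{-c_1/\log\log T}.
$$
For $L=(\log T)^2$ the lower bound remains true when $\{X_t\}$ is known to be INAR(1).
\end{enumerate}

The rate is faster than every power of $1/\log T$ and slower than every power of $1/T$. For an INAR(1) process $\alpha_1=\theta_2/\theta_1$ and $\mu=\theta_2/\theta_1^2$, so the upper bound carries over to these parameters if the conditions hold for $h=1,2$. When $\{X_t\}$ is known to be INAR and $L$ is fixed, we prove only the upper bound, and faster rates are not excluded.

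\section{Application to the Girona human papillomavirus series}

For weekly human papillomavirus cases in Girona, Fern\'andez-Fontelo et al \cite{FF2016} obtained $\hat\alpha_1=0.52$, $\hat\lambda=1.62$, $\hat q=0.33$ and $\hat\omega=0.92$. The fitted latent mean is thus $3.38$ cases per week.

Under the simplification $\omega=1$ used in \cite{Bracher2019} we have $\bar q=0.33$ and $c^*=1$. By (B) the compatible latent means are exactly those between $1.11$ and $3.38$. No lag structure and no reporting process can reproduce this law with a larger disease burden.

With $\omega=0.92$, or any $\omega<1$, we have $\bar q=1$. By (C) the interval collapses to the single value $3.38$. The same holds for Markov-dependent reporting states as in \cite{FF2019}, provided complete reporting has positive probability. These models are therefore identified against all Poisson INAR($\infty$) processes and all reporting processes of type \eqref{eq:rep}.

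These are properties of the fitted laws and not confidence statements. The confidence interval for $\omega$ contains $1$, so the data do not decide between the two situations. Also, $\hat\theta_1=0.154$, for which the variable $Z$ above is negative with probability of only about $1.6\times10^{-4}$. Together with (E), this suggests that a model for the reporting process is still needed for series of realistic length, even though identification does not require one.

\section*{Appendix: Proofs of statements (A)--(E) from Section \ref{sec:main}}

We first prove (D), then deduce (A)--(C), and finally turn to (E). Throughout, $(x)_k=x(x-1)\cdots(x-k+1)$ and $R_t=\mu_tQ_t$.

\subsection*{Statement (D)}

\paragraph{Factorial moments.} Replacing $z_t$ by $Q_tz_t$ in \eqref{eq:kappa} gives
\begin{equation}
\E\prod_{t\in J}(1+z_t)^{\tilde X_t}=\E\exp\Big(\sum_{\emptyset\neq B\subseteq J}\theta_B\prod_{t\in B}R_tz_t\Big). \label{eq:pgf}
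\end{equation}
Terms whose set $B$ is not visible vanish almost surely, which proves the ``if'' part. As each $R_t$ is bounded, we may differentiate \eqref{eq:pgf} at $z=0$. For every multi-index $\mathbf m$,
\begin{equation}
F(\mathbf m):=\E\prod_t(\tilde X_t)_{m_t}=M(\mathbf m)A(\mathbf m), \label{eq:FMA}
\end{equation}
where
$$
A(\mathbf m)=\E\prod_tR_t^{m_t},\qquad M(\mathbf m)=\partial^{\mathbf m}\exp\Big(\sum_B\theta_B\prod_{t\in B}z_t\Big)\Big|_{z=0}.
$$
Take $m_t$ distinguishable points with label $t$, for each $t$. Then $M(\mathbf m)$ is the sum, over all partitions of these points into blocks without repeated labels, of the product of the $\theta_B$ belonging to the label sets of the blocks. In particular $M(\mathbf m)\ge1$. Hence $B$ is visible if and only if $\E\prod_{t\in B}\tilde X_t>0$, and equivalent models have the same visible sets.

It suffices to show that equivalent models have the same $\theta_B$ for visible $B$. Indeed, subsets of visible sets are visible, so $M(\mathbf m)=M'(\mathbf m)$, and thus $A(\mathbf m)=A'(\mathbf m)$, whenever $\mathbf m$ has visible support. For all other $\mathbf m\ne0$ both moments are zero. Bounded random vectors are determined by their moments, so $\{R_t\}\eqd\{R'_t\}$.

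\paragraph{Pairs.} Let $B=\{1,2\}$ be visible and write $\theta=\theta_B$. Let $b\ge1$ be an upper bound for $R_1,R_2$ in both models. For integers $m,n\ge0$,
\begin{equation}
M(m,n)=M(n,m)=\sum_{k\ge0}\frac{(m)_k(n)_k}{k!}\,\theta^k. \label{eq:M}
\end{equation}
The sum remains finite if only one argument is a non-negative integer, and we use it as the definition in that case. Similarly $A(s,v)=\E R_1^sR_2^v$ is defined for all $s,v>0$.

For non-integer $s>0$ and an integer $K>s$, let
$$
p(r)=b^s\sum_{l=0}^K\binom sl(r/b-1)^l=\sum_{m=0}^Kp_{s,K,m}\,r^m
$$
be the Taylor polynomial of $r^s$ at $b$. For $0\le r\le b$ and $k\le l$,
$$
\big|r^k\partial_r^k(r/b-1)^l\big|=k!\binom lk(r/b)^k(1-r/b)^{l-k}\le k!.
$$
The numbers $(-1)^l\binom sl$ sum to zero and have constant sign for $l>s$. Together with the reflection formula this gives
$$
\sum_{l>K}\Big|\binom sl\Big|=\Big|\binom{s-1}K\Big|=\frac{|\sin\pi s|}{\pi}\int_0^1x^{s-1}(1-x)^{K-s}\,dx\le\frac{\Gamma(s)}{(K-s)^s}.
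$$
Termwise differentiation of the binomial series now shows that
$$
|r^kp^{(k)}(r)-(s)_kr^s|\le k!\,b^s\,\Gamma(s)(K-s)^{-s}
$$
for $0<r\le b$, and by continuity for $r=0$. By \eqref{eq:FMA} and \eqref{eq:M}, for integers $n\geq1$,
$$
\sum_{m=0}^Kp_{s,K,m}F(m,n)=\E\Big\{R_2^n\sum_{k=0}^n\binom nk\theta^kR_1^kp^{(k)}(R_1)\Big\},
$$
and therefore
\begin{equation}
\Big|\sum_{m=0}^Kp_{s,K,m}F(m,n)-M(s,n)A(s,n)\Big|\le b^{s+n}(1+n\theta)^n\frac{\Gamma(s)}{(K-s)^s}. \label{eq:interp}
\end{equation}
The same holds with the two coordinates interchanged.

For an integer $j\ge2$, one of the numbers $j/2$ and $(j-1)/2$ is an integer $n$, and the other is a half-integer $s$. Define
\begin{equation}
g_j=M\Big(\frac j2,\frac{j-1}2\Big)A\Big(\frac j2,\frac{j-1}2\Big),\qquad
g_{j,K}=\begin{cases}\sum_mp_{s,K,m}F(m,n)&j\text{ odd},\\ \sum_mp_{s,K,m}F(n,m)&j\text{ even}.\end{cases} \label{eq:g}
\end{equation}
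By \eqref{eq:interp}, $g_{j,K}\to g_j$ as $K\to\infty$. Equivalent models thus have the same $g_j$.

Let $Z\sim\text{N}(1,\theta/2)$ be independent of $(R_1,R_2)$. Since $(j/2)_k\,((j-1)/2)_k=4^{-k}(j)_{2k}$,
$$
M\Big(\frac j2,\frac{j-1}2\Big)=\sum_k\frac{(j)_{2k}}{k!}\Big(\frac\theta4\Big)^k=\E Z^j.
$$
(This is a form of the classical relation between Laguerre and Hermite polynomials \cite[Section 5.6]{Szego}.) Put $S=\sqrt{R_1R_2}$ and consider the finite measure
$$
\nu(\cdot)=\E\big\{R_1R_2^{1/2}Z^2\,\mathbf 1(ZS\in\cdot)\big\}
$$
on the real line. It satisfies $\int y^{j-2}\,\nu(dy)=g_j$ for all $j\ge2$. It has all exponential moments, so it is determined by the $g_j$. Equivalent models therefore also share the absolute moments
\begin{equation}
e_j=\int|y|^{j-2}\,\nu(dy)=A\Big(\frac j2,\frac{j-1}2\Big)\E|Z|^j, \label{eq:e}
\end{equation}
which are positive because $B$ is visible. For odd $j\ge3$ the reporting process cancels from the ratio
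$$
\frac{g_j}{e_j}=\frac{\E Z^j}{\E|Z|^j}=:\rho_j(\theta).
$$
Clearly $\rho_j(0)=1>\rho_j(\theta)$ for $\theta>0$. For $\theta>0$ put $x=2/\sqrt\theta$ and $I_j(x)=\int_0^\infty y^je^{-y^2+xy}\,dy$. Then
\begin{equation}
\rho_j=\frac{I_j(x)-I_j(-x)}{I_j(x)+I_j(-x)},\qquad
\frac{d\rho_j}{dx}=2\,\frac{I_{j+1}(x)I_j(-x)+I_j(x)I_{j+1}(-x)}{\{I_j(x)+I_j(-x)\}^2}>0. \label{eq:rho}
\end{equation}
So $\rho_j$ is strictly decreasing in $\theta\in[0,\infty)$, and $\theta=\theta'$ follows.

\paragraph{Larger sets.} We use Carlson's theorem \cite[Section 5.81]{Titchmarsh}: a function which is holomorphic and $O(e^{\tau|z|})$ on $\operatorname{Re}z\ge1$, with $\tau<\pi$, and which vanishes at all positive integers, is identically zero.

Let $B=\{1,\dots,r\}$, $r\ge3$, be visible. Assume by induction that $\theta_D=\theta'_D$ for all proper subsets $D$, and put $\theta=\theta_{\{1,2\}}$ and $\delta=\theta'_B-\theta_B$. If $\theta=0$, then $\theta_B=\theta_B'=0$ by monotonicity of $\kappa$. So let $\theta>0$.

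Differentiate $\exp(\sum_{D}\theta_D\prod_{t\in D}z_t)$ once in each of $z_3,\dots,z_r$, and set these variables to zero. The result is $P(z_1,z_2)\exp(z_1+z_2+\theta z_1z_2)$, where
$$
P(z_1,z_2)=\sum\ \prod_{D}\big(\theta_D+\theta_{D\cup\{1\}}z_1+\theta_{D\cup\{2\}}z_2+\theta_{D\cup\{1,2\}}z_1z_2\big).
$$
The sum runs over the partitions of $\{3,\dots,r\}$ and the product over their blocks. Hence $P(0,0)\ge1$, and the polynomial of the second model is $P'=P+\delta N$ with $N=z_1z_2$.

For any polynomial $P=\sum P_{kl}z_1^kz_2^l$ define
\begin{equation}
M_P^+(s,v)=\Gamma(s+1)\sum_{k,l}P_{kl}\sum_{i\ge0}\frac{(v)_{l+i}\ \theta^{\,v-l-i}}{i!\ \Gamma(s-v-k+l+i+1)}. \label{eq:Mplus}
\end{equation}
This expression is linear in $P$ and has two further properties.
\begin{itemize}
\item[(i)] For an integer $v=n\ge0$, the substitution $a=n-l-i$ gives
$$
M_P^+(s,n)=\sum_{k,l}P_{kl}\sum_{a\ge0}(s)_{k+a}(n)_{l+a}\frac{\theta^a}{a!}.
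$$
This is a polynomial in $s$. At an integer $s=m\geq0$ it equals $\partial_1^m\partial_2^n\{P\exp(z_1+z_2+\theta z_1z_2)\}$ at the origin.
\item[(ii)] For fixed real $d$, the function $v\mapsto\theta^{-v}M_P^+(v+d,v)/\Gamma(v+d+1)$ is entire and $O(e^{|v|})$. This follows from $|(v)_{l+i}|\le(|v|+l+i)^{l+i}\le(l+i)!\,e^{|v|+l+i}$ and $1/|\Gamma(d-k+l+i+1)|=O(2^i/i!)$.
\end{itemize}
In this paragraph let $A(s,v)=\E(R_1^sR_2^vR_3\cdots R_r)$, with $0^s=0$. This function is holomorphic for $\operatorname{Re}s,\operatorname{Re}v>0$ and is $O(b^{\operatorname{Re}(s+v)})$ there. By (i) and \eqref{eq:FMA} with $\mathbf m=(m,n,1,\dots,1)$, the difference
$$
\Delta=M_P^+A-M_{P'}^+A'
$$
vanishes at all pairs of positive integers. Carlson's theorem, applied to $s\mapsto b^{-s}\Delta(s,n)$, and the identity theorem give $\Delta(s,n)=0$ for $\operatorname{Re}s>0$ and integers $n\ge1$. For $d\in(-1,1)$, property (ii) allows a second application, now to
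$$
v\mapsto(\theta b^2)^{-v}\,\Delta(v+d,v)/\Gamma(v+d+1).
$$
It follows that $\Delta(s,v)=0$ for all real $s,v>0$ with $|s-v|<1$.

Define $M_P^-$ by interchanging $s$ with $v$, and $P_{kl}$ with $P_{lk}$, on the right of \eqref{eq:Mplus}. The same argument applies to it. For the above $(s,v)$ we thus have
$$
M_P^+\,(A-A')=\delta M_N^+A',\qquad M_P^-\,(A-A')=\delta M_N^-A'.
$$
As $B$ is visible, $A'>0$. Eliminating $A-A'$ leaves
$$
\delta\,\big(M_P^+M_N^--M_P^-M_N^+\big)=0.
$$
Fix $d\in(0,1)$, put $s=v+d$ and let $v\downarrow0$. By (ii) all four functions have finite limits, equal to their values at $(d,0)$. By (i), $M_N^+(d,0)=0$ and $M_P^+(d,0)=\sum_kP_{k0}(d)_k$. Finally, $(d)_{i+1}=(-1)^id\,\Gamma(i+1-d)/\Gamma(1-d)$ yields
$$
M_N^-(d,0)=\sum_{i\ge0}\frac{(d)_{i+1}\,\theta^{d-1-i}}{i!\,\Gamma(i+1-d)}=\frac{d\,\theta^{d-1}e^{-1/\theta}}{\Gamma(1-d)}\ne0.
$$
Hence $\delta\sum_kP_{k0}(d)_k=0$ for all $d\in(0,1)$. Letting $d\downarrow0$ gives $\delta P(0,0)=0$, so $\delta=0$. This proves (D).

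\subsection*{Statements (A), (B) and (C)}

As in \cite{Bracher2019}, we follow single individuals. Fix a finite set $J$ of times. Let $N_B$ be the number of immigrants which, within $J$, are counted exactly at the times in $B\neq\emptyset$. By Poisson splitting and superposition \cite{Kingman1993} the $N_B$ are independent Poisson variables, so \eqref{eq:inar} is multivariate Poisson. For $B=\{t_1<\dots<t_r\}$, the number $\kappa_B$ is the expected number of immigrants counted at all times in $B$, which is $\mu\prod_{i<r}u_{t_{i+1}-t_i}$. Thus
$$
\theta_h=u_h/\mu,\qquad \theta_B=\prod_{i<r}\theta_{t_{i+1}-t_i}.
$$
By (D) and \eqref{eq:visible}, two models are equivalent if and only if, for some $c>0$,
$$
\mu'=c\mu,\qquad u'_h=cu_h\ \text{ for all }h\ge1,\qquad \{Q'_t\}\eqd\{Q_t/c\}.
$$
By \eqref{eq:u} the middle condition reads $\alpha'/(1-\alpha')=c\alpha/(1-\alpha)$, that is, $\alpha'=\alpha^{[c]}$. Given this, $1-\alpha'(1)=\{1-\alpha(1)\}/\{1-(1-c)\alpha(1)\}$, so the first condition is the same as $\lambda'=\lambda^{[c]}$. This proves (A).

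For (B), call $c>0$ admissible if $\alpha^{[c]}$ has no negative coefficient. In that case $\sum_{k\ge1}\{\alpha^{[c]}(1)\}^k=c\sum_{h\geq1} u_h<\infty$, so $\alpha^{[c]}(1)<1$ and $\alpha^{[c]}$ is a valid lag structure. The $cu_h$ are then probabilities, whence $c\le1/\max_hu_h$. The expansion
\begin{equation}
\alpha^{[c]}=\sum_{k\ge1}c(1-c)^{k-1}\alpha^k \label{eq:expand}
\end{equation}
shows that all $c\le1$ are admissible. Since the transformation multiplies every $u_h$ by $c$, we have $(\alpha^{[c]})^{[a]}=\alpha^{[ca]}$. So every positive number below an admissible one is admissible. The coefficients of $\alpha^{[c]}$ are polynomials in $c$, and the admissible set is therefore $(0,c^*]$. Finally, $\{Q_t/c\}$ is $[0,1]$-valued if and only if $c\ge\bar q$. This proves (B).

For (C), suppose that some $c>1$ is admissible and put $\alpha'=\alpha^{[c]}$. By \eqref{eq:expand} and \eqref{eq:u},
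$$
\alpha=\sum_{k\ge1}c^{-1}(1-c^{-1})^{k-1}(\alpha')^k,\qquad c\sum_{h\ge1}u_hz^h=\sum_{k\ge1}(\alpha')^k.
$$
All weights are positive, so $\alpha_h>0$ whenever $u_h>0$. This proves the first claim. If $\alpha$ has degree $p$, then $u_{2p}\ge\alpha_p^2>0=\alpha_{2p}$. For two equivalent models of finite order, (B) thus gives both $c\le1$ and $1/c\le1$. If $\bar q=c^*=1$, the interval in (B) is a single point.

\subsection*{Statement (E)}

Combining polynomial approximation for the upper bound with moment matching for the lower bound is a well-known strategy for non-smooth functionals, see \cite{CaiLow2011,WuYang2016}. Below, $C,C_0,C_1,C_2\ge1$ depend only on $b$ and $h$, and $C$ may change from line to line. In $\mathcal C(b,L)$ we have $\mu=\kappa_0\le b$ and $\theta:=\theta_h\le1/\mu\le b$. We use the notation of the paragraph on pairs, with $(R_1,R_2)$ standing for $(\mu Q_0,\mu Q_h)$.

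\paragraph{Upper bound.} Let $K\ge2$. For $m,n\le K$ let $\hat F(m,n)$ be the average of $f_t=(\tilde X_t)_m(\tilde X_{t+h})_n$ over $1\le t\le T-h$. For $k>h$, equation \eqref{eq:FMA} writes $\E f_0f_k$ as $\E(Q_0^mQ_h^nQ_k^mQ_{k+h}^n)$ times a sum over at most $(4K)^{4K}$ partitions. Each term is a product of at most $4K$ factors $\kappa_B\le b$. The partitions in which no block meets both $\{0,h\}$ and $\{k,k+h\}$ sum to $\{\mu^{m+n}M(m,n)\}^2$. Every other partition has a factor of at most $\kappa_{k-h}+\kappa_k+\kappa_{k+h}$. Since $|\Cov(Q_0^mQ_h^n,Q_k^mQ_{k+h}^n)|\le\phi(k-h)$, we obtain
$$
|\Cov(f_0,f_k)|\le K^{CK}\{\phi(k-h)+\kappa_{k-h}+\kappa_k+\kappa_{k+h}\}.
$$
For $0\le k\le h$ we use $|\Cov(f_0,f_k)|\le\E f_0^2\le\E(1+X_0)^{4K}\le K^{CK}$. Hence $\operatorname{Var}\hat F(m,n)\le K^{CK}L/T$.

For $2\le l\le K$ let $\hat g_l$ be $g_{l,K}$ from \eqref{eq:g} with $\hat F$ in place of $F$. For $l>K$ let $\hat g_l=0$. As $\sum_m|p_{s,K,m}|\le C^K$, Chebyshev's inequality shows that the event
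$$
\mathcal E=\Big\{\max_{2\le l\le K}|\hat g_l-g_{l,K}|\le K^{-K}\Big\}
$$
fails with probability at most $K^{CK}L/T$. Choose $K=\lfloor\varepsilon\log T/\log\log T\rfloor$, with $\varepsilon>0$ so small that this is at most $T^{-1/2}$ for large $T$.

For $l\le K$, inequality \eqref{eq:interp} gives $|g_{l,K}-g_l|\le\sqrt K(Cl/\sqrt K)^l$. For $l>K$ we have $|g_l|\le b^l\E|Z|^l\le(C\sqrt l)^l\le(Cl/\sqrt K)^l$. On $\mathcal E$, therefore,
\begin{equation}
|\hat g_l-g_l|\le\sqrt K\ l!\ (C_0/\sqrt K)^l\qquad\text{for all }l\ge2. \label{eq:gerr}
\end{equation}

Next we estimate $e_j$ for odd $j$ with $3\le j<K$, using a Fourier representation of absolute moments (compare \cite{vonBahr1965}). Write $\psi(x)=\sin^{j+1}x=\sum_{l>j}\psi_lx^l$. Expanding into complex exponentials shows $|\psi_l|\le(j+1)^l/l!$. Put $w=\int_0^\infty\psi(x)x^{-j-1}dx\ge2^{-j-1}$, so that $w|y|^j=\int_0^\infty\psi(xy)x^{-j-1}dx$. Truncate this integral at $U>0$ and use $0\le\psi(xy)\le x^2y^2$ on the remainder. This gives
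$$
\Big|w|y|^{j-2}-\sum_{l>j}\frac{\psi_lU^{l-j}}{l-j}\,y^{l-2}\Big|\le U^{2-j}\qquad\text{for all real }y.
$$
The series may be integrated termwise against $\nu$, which has all exponential moments and mass $g_2\le C$. Set
$$
U=\frac{\sqrt K}{2C_0(j+1)},\qquad \hat e_j=\frac1w\sum_{l=j+1}^K\frac{\psi_lU^{l-j}}{l-j}\,\hat g_l.
$$
By \eqref{eq:gerr}, on $\mathcal E$,
\begin{equation}
|\hat e_j-e_j|\le2^{j+1}U^{-j}\Big(CU^2+\sqrt K\sum_{l>j}2^{-l}\Big)\le K(Cj/\sqrt K)^j. \label{eq:eerr}
\end{equation}

For $|x|\le2\sqrt b$ we have $|xy|\le y^2/2+2b$, so $I_j(x)$ and $I_{j+1}(x)$ lie between $C^{-j}j^{j/2}$ and $C^jj^{j/2}$. By \eqref{eq:rho}, $|d\rho_j/d\theta|\ge C_2^{-j}$ on $[1/b,b]$. Moreover, with $x=2/\sqrt\theta$,
$$
\E|Z|^j=\pi^{-1/2}\theta^{j/2}e^{-1/\theta}\{I_j(x)+I_j(-x)\}\ge C^{-j}j^{j/2}.
$$
The condition on $Q_0Q_h$ gives $A(j/2,(j-1)/2)\ge C^{-j}/L$. By \eqref{eq:e}, \eqref{eq:gerr} and \eqref{eq:eerr}, both $|\hat g_j-g_j|$ and $|\hat e_j-e_j|$ are thus at most $\eta e_j$ on $\mathcal E$, where
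$$
\eta=KL\big(C_1\sqrt{j/K}\big)^j.
$$
Take $j$ to be the largest odd integer not exceeding $K/(2C_1C_2)^2$. Then $\eta\le KL(2C_2)^{-j}\le1/2$ for large $T$. As $|g_j|\le e_j$, it follows that $|\hat g_j/\hat e_j-\rho_j(\theta)|\le4\eta$ on $\mathcal E$.

Let $\hat\theta$ be the point of $[1/b,b]$ at which $\rho_j$ is closest to $\hat g_j/\hat e_j$, with $\hat\theta=b$ if $\hat e_j=0$. On $\mathcal E$ we have $|\hat\theta-\theta|\le4\eta C_2^j$. Hence
$$
\E|\hat\theta-\theta|\le4KL\,2^{-j}+bT^{-1/2}.
$$
Since $j$ is of order $\log T/\log\log T$ and $L\le(\log T)^2$, the upper bound follows.

\paragraph{Lower bound.} We first construct two nearly indistinguishable laws for one observed pair. Let $K=\lceil4\log T/\log\log T\rceil$. Fix $\theta\in(0,1]$ and, for $\delta\in(0,1]$, put
$$
\mu=1,\qquad \mu'=1+\delta,\qquad \theta'=\theta/(1+\delta).
$$
Let $(R_1,R_2)$ be uniform on $[0,1]^2$. For $m,n\le K$ define $\epsilon_{mn}=A(m,n)\{M(m,n)/M'(m,n)-1\}$. By \eqref{eq:M}, $\epsilon_{00}=0$ and $0\le\epsilon_{mn}\le(1+\delta)^K-1\le2^K\delta$.

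The shifted Legendre polynomials $\ell_k(r)=\sum_m\ell_{km}r^m$, with $\ell_{km}=(-1)^{k+m}\binom km\binom{k+m}m$, are orthogonal on $[0,1]$ with $\int\ell_k^2=1/(2k+1)$. They satisfy $\sum_m|\ell_{km}|\le8^k$. The polynomial
$$
\chi(r_1,r_2)=\sum_{k,l\le K}(2k+1)(2l+1)\,\ell_k(r_1)\ell_l(r_2)\sum_{m,n}\ell_{km}\ell_{ln}\epsilon_{mn}
$$
therefore has moments $\iint r_1^mr_2^n\chi=\epsilon_{mn}$ on $[0,1]^2$ for $m,n\le K$, and $|\chi|\le C^K\delta$ there. With this $C$ choose $\delta=C^{-K}/2$. Then $1+\chi\ge1/2$ is a probability density, which we assign to $(R'_1,R'_2)$. By construction, $F(m,n)=F'(m,n)$ for $m,n\le K$.

The observed pair has probability generating function $\sum_{m,n}F(m,n)(x_1-1)^m(x_2-1)^n/(m!\,n!)$. By \eqref{eq:pgf}, $\sum_{m,n}F(m,n)z^{m+n}/(m!\,n!)\le e^{2z+z^2}$ for $z\ge0$, and likewise for $F'$. Taking $z=\sqrt K$, we find that the total variation distance between the two observed pairs is at most
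\begin{equation}
\frac12\sum_{m+n>K}2^{m+n}\,\frac{F(m,n)+F'(m,n)}{m!\,n!}\le\Big(\frac2{\sqrt K}\Big)^Ke^{2\sqrt K+K}=T^{-2+o(1)}. \label{eq:tv}
\end{equation}

To embed these pairs in time series, let $H\ge2h$ be an integer and $\zeta_t\stackrel{\text{iid}}{\sim}\text{Bern}(1/(H+1))$. Mark the time $t$ if $\zeta_t=1$ and $\zeta_{t+1}=\dots=\zeta_{t+H}=0$. Marked times are more than $H$ apart. At marked times let the $(Q_t,Q_{t+h})$ be independent copies of $(R_1,R_2)/\mu$, and set all other $Q_t$ to zero. Define $\{Q'_t\}$ in the same way from $(R'_1,R'_2)/\mu'$. Both processes are stationary and $(H+h)$-dependent, and both satisfy $\Pr(Q_0Q_h\ge1/16)\ge1/\{8e(H+1)\}$. They meet the conditions of $\mathcal C(b,L)$ if $b\ge16$ and $L\ge22(H+1)$.

For the first claim of (E) take $H=2h$ and $X_t=V_t+V_{t-h}$ with $V_t\stackrel{\text{iid}}{\sim}\text{Poisson}(\mu/2)$, and likewise for $\mu'$. Then $\theta_h=1/(2\mu)$, which matches the construction with $\theta=1/2$. For large $b$ and $L\ge b$, both models belong to $\mathcal C(b,L)$. Given the marks, the sample is a function of at most $T$ independent observed pairs. By \eqref{eq:tv} the total variation distance between the two samples tends to zero.

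For the second claim take INAR(1) processes with $\alpha_1=1/2$ and means $\mu,\mu'$, so that $\theta=2^{-h}$. Let $H=2h+\lceil2\log_2T\rceil$. For large $b$ and $T$, both models belong to $\mathcal C(b,(\log T)^2)$. Condition on the marks and consider the at most $T$ pairs of times $\{t,t+h\}$, $t$ marked, which meet the sample. Individuals counted in only one pair give independent contributions to the different pairs, and are independent of all other individuals. Lifetimes are intervals, so the expected number of individuals counted in a given pair and also in another one is at most $2\mu'2^{-(H-h)}=O(T^{-2})$. Replace their contribution to each pair by an independent copy. This makes the pairs independent, preserves the law of each pair, and changes the sample with probability $O(1/T)$. By \eqref{eq:tv} the total variation distance again tends to zero.

In both cases we conclude by Le Cam's two-point argument. If the distance between the samples is $\tau$, the two risks of any estimator sum to at least $(1-\tau)|\theta-\theta'|$. Since $|\theta-\theta'|\ge\theta\delta/2\ge C^{-K}$, the lower bound follows.

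\end{document}
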